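\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lm}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title[A short convergence proof for an extragradient algorithm]
{A short convergence proof for an extragradient algorithm for equilibrium
problems and fixed point problems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short and self-contained proof of the strong
convergence theorem of Jouymandi and Moradlou for their extragradient algorithm
with sunny generalized nonexpansive retractions. The algorithm and the
hypotheses are unchanged. One inequality shows both that the residuals tend to
zero and that every solution lies strictly inside every cutting half-space. The
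second fact turns weak convergence of a subsequence into strong convergence,
and so also closes a gap in the original proof. The companion theorem on the
linesearch algorithm is shown by an example to need a correction, and a
corrected form follows from the same argument.
\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let
$f:C\times C\to\mathbb{R}$ vanish on the diagonal. The equilibrium problem of
Blum and Oettli \cite{BO} asks for a point of
\[
E(f)=\{x\in C:\ f(x,y)\geq0\ \text{ for all } y\in C\}.
\]
We are concerned with solutions that also belong to the fixed point set $F(S)$
of a mapping $S:C\to C$, and we write $\Omega=E(f)\cap F(S)$.

Tran et al.\ \cite{Tr} carried the extragradient method of Korpelevich
\cite{Ko} over to pseudomonotone equilibrium problems, with and without a
linesearch. In Hilbert spaces, Vuong et al.\ \cite{VSN} obtained strong
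convergence to a point of $\Omega$ by combining these methods with the hybrid
projection method \cite{Ha,NT}; see also Anh \cite{An} and Dinh and Kim
\cite{DK}. In Banach spaces, Matsushita and Takahashi \cite{MT} developed the
hybrid method for relatively nonexpansive mappings, using generalized
projections. In 2016, Jouymandi and Moradlou \cite{JM} gave Banach space
versions of the algorithms of \cite{VSN} that use sunny generalized
nonexpansive retractions instead. Their main result \cite[Theorem 3.1]{JM} says
that the extragradient iterates converge strongly to $R_\Omega x_0$, the
retraction of the starting point onto $\Omega$. Related later algorithms can be
found in \cite{ERR,JM2}.

The proof in \cite{JM} passes through normal cones, the subdifferential sum
rule, an auxiliary equilibrium problem and two applications of a uniform
convexity inequality in $E^*$. It also has a gap: convergence of $\{x_n\}$ is
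inferred from $\|x_{n+1}-x_n\|\to0$. The usual last step of a hybrid proof, as
in \cite{MT}, does not fill this gap. Here it would require weak lower
semicontinuity of $z\mapsto\|z\|^2-2\langle x_0,Jz\rangle$, and the duality
mapping $J$ need not be weakly continuous.

In this paper, we prove the theorem from textbook properties of $J$ and a
single inequality, \eqref{key} below, which is used twice. First, it makes all
residuals tend to zero at once, so that a weak cluster point $u$ of the
iterates lies in $\Omega$. Second, it places $u$ \emph{strictly} inside each
cutting half-space. A subsequence converging weakly to $u$ therefore satisfies,
from some index on, any given finite set of cuts, although the algorithm has
discarded them. Strong convergence then follows from the one-line estimate that
is familiar for methods which keep all their cuts (see \cite{KST,Ub}). We have
not seen this second use elsewhere; the known ingredients are credited where
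they appear. None of the four tools listed above is needed, nor is the
closedness or convexity of $\Omega$.

Sections 2 and 3 contain the whole proof. As in \cite{JM}, the statement
presupposes that the retractions named in it exist; Example \ref{ex1} shows
that this cannot be deduced from the other hypotheses. Section 4 is a
supplement on the linesearch result \cite[Theorem 4.1]{JM}. That result fails
for sunny generalized nonexpansive retractions (Example \ref{ex2}), and we
prove it only after two changes, which are stated there.

\section{Preliminaries}

Throughout, $E$ is uniformly convex and uniformly smooth. Then $E$ is
reflexive, the normalized duality mapping $J:E\to E^*$ is a norm-preserving
bijection which is uniformly continuous on bounded sets, and $2J$ is the
derivative of $\|\cdot\|^2$ \cite{Ta}. Put
\[
\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \geq\ (\|x\|-\|y\|)^2 .
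\]
Expanding the terms gives
\begin{equation}\label{three}
\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle .
\end{equation}
Suppose that $Jt=\sum_i\theta_iJv_i$ with $\sum_i\theta_i=1$. When we average
\eqref{three} over $y=v_i$ with $z=t$, the last term disappears, and we obtain
the variance identity for Bregman distances (cf.\ \cite{BMDG}):
\begin{equation}\label{mean}
\sum_i\theta_i\phi(x,v_i)=\phi(x,t)+\sum_i\theta_i\phi(t,v_i).
\end{equation}

A mapping $S:C\to C$ is \emph{relatively nonexpansive} if
$\phi(p,Sx)\leq\phi(p,x)$ for $p\in F(S)$ and $x\in C$, and if
$v_n\rightharpoonup v$ and $Sv_n-v_n\to0$ imply $v\in F(S)$.

Following Ibaraki and Takahashi \cite{IT}, a retraction $R_K$ of $E$ onto a set
$K$ is \emph{sunny generalized nonexpansive} if, for $x\in E$, $y\in K$ and
$s\geq0$,
\[
R_K\bigl(R_Kx+s(x-R_Kx)\bigr)=R_Kx,\qquad \phi(R_Kx,y)\leq\phi(x,y).
\]
(Where \cite{JM} quotes this definition, the two arguments of $\phi$ are
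interchanged. Our convergence proof uses $R_K$ only through Lemma \ref{retr},
which is also the characterization adopted in \cite{JM}.)

The next three lemmas are standard. We include their proofs to keep the
argument self-contained.

\begin{lm}[\cite{KaT}]\label{small}
If one of the sequences $\{u_n\}$, $\{v_n\}$ is bounded, then
$\phi(u_n,v_n)\to0$ if and only if $u_n-v_n\to0$.
\end{lm}

\begin{proof}
Under either condition both sequences are bounded and
$\|u_n\|-\|v_n\|\to0$. We have
\[
\|u\|^2+\|v\|^2-2\bigl\|\tfrac{u+v}{2}\bigr\|^2\leq\phi(u,v)
\leq2\langle u-v,Ju-Jv\rangle ,
\]
the two differences being $2\phi(\frac{u+v}{2},v)$ and $\phi(v,u)$. The left
inequality and uniform convexity give one implication, and the right inequality
gives the other.
\end{proof}

\begin{lm}[\cite{IT}]\label{retr}
If $R_K$ exists, then $R_Kx$ is the only point $z\in K$ such that
$\langle x-z,Jz-Jy\rangle\geq0$ for all $y\in K$.
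\end{lm}

\begin{proof}
For $z=R_Kx$, the definition gives $\phi(z,y)\leq\phi(z+s(x-z),y)$ for all
$s\geq0$; differentiate at $s=0$. By \eqref{three}, any $z$ with the stated
property is the strict minimizer of $\phi(x,\cdot)$ on $K$, so it is unique.
\end{proof}

\begin{lm}[cf.\ \cite{CT}]\label{prox}
Let $h:C\to\mathbb{R}$ be convex and let $v$ minimize $h+\phi(\cdot,x)$ on $C$.
Then, for all $y\in C$,
\[
h(v)-h(y)\leq2\langle y-v,Jv-Jx\rangle=\phi(y,x)-\phi(y,v)-\phi(v,x).
\]
\end{lm}

\begin{proof}
For $v_s=v+s(y-v)$ with $0<s\leq1$, convexity and minimality give
$s(h(v)-h(y))\leq h(v)-h(v_s)\leq\phi(v_s,x)-\phi(v,x)$. Divide by $s$ and let
$s\to0$. The equality is \eqref{three}.
\end{proof}

\section{An Extragradient Algorithm}

The conditions imposed on $f$ in \cite{JM} are the following, where $x,y,z$
range over $C$.
\begin{enumerate}
\item[(A1)] $f(x,x)=0$.
\item[(A2)] $f(x,y)\geq0$ implies $f(y,x)\leq0$.
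\item[(A3)] $f(u_n,v_n)\to f(x,y)$ whenever $u_n,v_n\in C$,
$u_n\rightharpoonup x$ and $v_n\rightharpoonup y$.
\item[(A4)] Each $f(x,\cdot)$ is a lower semicontinuous convex function,
subdifferentiable on $C$.
\item[(A5)] $f(x,y)+f(y,z)\geq f(x,z)-c_1\phi(y,x)-c_2\phi(z,y)$, with fixed
$c_1,c_2>0$.
\end{enumerate}

\medskip
\noindent{\bf Algorithm 1} (\cite{JM})
\begin{description}
\item[Step 0] Choose $\alpha_n\in[a,e]\subset(0,1)$,
$\beta_n\in[d,b]\subset(0,1)$ and
$\lambda_n\in[\lambda_{\min},\lambda_{\max}]\subset(0,1]$, where
$2\lambda_{\max}\max\{c_1,c_2\}<1$.
\item[Step 1] Choose $x_0\in C$, and repeat Steps 2--4 for $n=0,1,2,\dots$
\item[Step 2] Put
\begin{align*}
y_n&=\argmin_{y\in C}\bigl\{\lambda_nf(x_n,y)+\tfrac12\phi(y,x_n)\bigr\},\\
z_n&=\argmin_{y\in C}\bigl\{\lambda_nf(y_n,y)+\tfrac12\phi(y,x_n)\bigr\}.
\end{align*}
\item[Step 3] Put
$t_n=J^{-1}\bigl(\alpha_nJx_n+(1-\alpha_n)(\beta_nJz_n+(1-\beta_n)JSz_n)\bigr)$.
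\item[Step 4] Put $x_{n+1}=R_{C_n\cap D_n}x_0$, where
\begin{align*}
C_n&=\{z\in C:\ \phi(z,t_n)\leq\phi(z,x_n)\},\\
D_n&=\{z\in C:\ \langle x_0-x_n,Jx_n-Jz\rangle\geq0\}.
\end{align*}
\end{description}

The functions in Step 2 are lower semicontinuous, strictly convex and coercive,
so each has exactly one minimizer. By \eqref{three},
\begin{equation}\label{ell}
\ell_n(z):=\phi(z,x_n)-\phi(z,t_n)=\phi(t_n,x_n)+2\langle z-t_n,Jt_n-Jx_n\rangle
\end{equation}
is a continuous affine function of $z$, and $C_n=\{z\in C:\ell_n(z)\geq0\}$.
The following lemma is the only estimate that we need.

\begin{lm}\label{main}
Assume {\rm(A1)--(A5)}, and let $S$ be relatively nonexpansive. Put
$\delta_n=(1-2\lambda_{\max}c_1)\phi(y_n,x_n)$. There is $\kappa>0$ such that,
for all $p\in\Omega$ and $n\geq0$,
\begin{equation}\label{key}
\ell_n(p)\geq\kappa\bigl[\delta_n+\phi(t_n,x_n)+\phi(t_n,z_n)+\phi(t_n,Sz_n)\bigr].
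\end{equation}
\end{lm}

\begin{proof}
Lemma \ref{prox}, applied to the two problems of Step 2, gives
\begin{align*}
2\lambda_n[f(x_n,y_n)-f(x_n,z_n)]&\leq\phi(z_n,x_n)-\phi(z_n,y_n)-\phi(y_n,x_n),\\
2\lambda_n[f(y_n,z_n)-f(y_n,p)]&\leq\phi(p,x_n)-\phi(p,z_n)-\phi(z_n,x_n).
\end{align*}
By (A2), $f(y_n,p)\leq0$. So by (A5) the sum of the left sides is at least
$-2\lambda_nc_1\phi(y_n,x_n)-2\lambda_nc_2\phi(z_n,y_n)$. Since
$2\lambda_nc_2<1$, we get
\begin{equation}\label{fejer}
\phi(p,Sz_n)\leq\phi(p,z_n)\leq\phi(p,x_n)-\delta_n .
\end{equation}
Now $Jt_n$ is a convex combination of $Jx_n$, $Jz_n$ and $JSz_n$ with weights
at least $\kappa:=\min\{a,(1-e)d,(1-e)(1-b)\}$. Apply \eqref{mean} to it with
$x=p$. By \eqref{fejer} the left side is at most
$\phi(p,x_n)-\kappa\delta_n$, and \eqref{key} follows.
\end{proof}

\begin{thm}\label{thm1}
Let $E$ be a uniformly convex and uniformly smooth Banach space, and let
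$C\subseteq E$ be nonempty, closed and convex. Let $f$ satisfy
{\rm(A1)--(A5)}, let $S:C\to C$ be relatively nonexpansive, and let
$\Omega=E(f)\cap F(S)\neq\emptyset$. If $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ and
$\{t_n\}$ are generated by Algorithm 1, then all four converge strongly to one
point $u\in\Omega$, and
\begin{equation}\label{limit}
\langle x_0-u,Ju-Jp\rangle\geq0\qquad\text{for all }p\in\Omega .
\end{equation}
Thus $u=R_\Omega x_0$ whenever the retraction $R_\Omega$ is defined.
\end{thm}

\begin{proof}
Lemma \ref{retr} says that $x_{n+1}\in C_n\cap D_n\subseteq D_{n+1}$. Since
$D_0=C$, induction and \eqref{key} give
\begin{equation}\label{nest}
\Omega\subseteq C_0\cap\dots\cap C_{n-1}\subseteq D_n\qquad(n\geq1).
\end{equation}
Also, by \eqref{three},
\begin{equation}\label{D}
0\leq\phi(x_n,z)\leq\phi(x_0,z)-\phi(x_0,x_n)\qquad(z\in D_n).
\end{equation}

\emph{The residuals tend to zero.} Fix $p\in\Omega$. Taking $z=p$ and
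$z=x_{n+1}$ in \eqref{D}, we see that $\phi(x_0,x_n)$ increases to a finite
limit $L$, so that $\{x_n\}$ is bounded, and that $\phi(x_n,x_{n+1})\to0$. By
Lemma \ref{small}, $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$, the same lemma
gives $\phi(x_{n+1},t_n)\leq\phi(x_{n+1},x_n)\to0$, and then $t_n-x_n\to0$.
Hence $\ell_n(p)\to0$ by \eqref{ell}. Now \eqref{key} and Lemma \ref{small}
yield
\begin{equation}\label{res}
y_n-x_n\to0,\qquad z_n-x_n\to0,\qquad Sz_n-z_n\to0 .
\end{equation}

\emph{A weak cluster point lies in $\Omega$.} Choose a subsequence
$x_{n_k}\rightharpoonup u\in C$. By \eqref{res}, $u\in F(S)$. For $y\in C$,
Lemma \ref{prox} and \eqref{res} give
\[
f(x_n,y_n)-f(x_n,y)\leq\lambda_n^{-1}\langle y-y_n,Jy_n-Jx_n\rangle\to0 .
\]
Along $\{n_k\}$ the left side tends to $-f(u,y)$, by (A1) and (A3). Thus
$u\in\Omega$.

\emph{The whole sequence converges strongly to $u$.} For each fixed $j$, we
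have $x_{n_k}\in C_j$ for all large $k$. Indeed, if $t_j=x_j$, then $C_j=C$.
Otherwise \eqref{key} with $p=u$ gives
\[
\lim_{k\to\infty}\ell_j(x_{n_k})=\ell_j(u)\geq\kappa\,\phi(t_j,x_j)>0 .
\]
So, by \eqref{nest} and the weak lower semicontinuity of the norm, for each $m$
there is a term $v_m$ of the subsequence with $v_m\in D_m$ and
$\|x_m-u\|\leq2\|x_m-v_m\|$. By \eqref{D},
\[
\phi(x_m,v_m)\leq L-\phi(x_0,x_m)\to0 .
\]
Hence $x_m\to u$ by Lemma \ref{small}, and $y_m$, $z_m$, $t_m$ have the same
limit. Finally, every $p\in\Omega$ lies in every $D_n$. Letting $n\to\infty$ in
the inequality that defines $D_n$, we obtain \eqref{limit}, and Lemma
\ref{retr} gives the last assertion.
\end{proof}

\begin{rk}\label{rk1}
Step 4 entered only through the relation
$x_{n+1}\in C_n\cap D_n\subseteq D_{n+1}$, so the retractions need not be
defined on all of $E$. One may also use the step of \cite{MT}, namely
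$x_{n+1}=\Pi_{C_n\cap D_n}x_0$ with
$D_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\geq0\}$. Here the generalized
projection $\Pi_Kx$ is the minimizer of $\phi(\cdot,x)$ on $K$. This step can
always be carried out, because $C_n\cap D_n$ is closed and convex and contains
$\Omega$. The relation above then follows from Lemma \ref{prox} with $h=0$, and
\eqref{D} holds with the arguments of each $\phi$ interchanged. The same proof
gives strong convergence to $\Pi_\Omega x_0$.
\end{rk}

\section{A Linesearch Algorithm}

The second algorithm of \cite{JM} does without (A5). Let $E$ be, in addition,
$2$-uniformly convex with constant $1/c$, so that (see \cite{Xu})
\begin{equation}\label{two}
\|x-y\|\leq\frac{2}{c^2}\|Jx-Jy\|\qquad(x,y\in E).
\end{equation}
Let $f$ be defined on $\Delta\times\Delta$, where $\Delta\supseteq C$ is open
and convex, and let $\partial_2f(z,x)$ be the subdifferential at $x$ of
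$f(z,\cdot):\Delta\to\mathbb{R}$. Assume (A1), (A2), (A4) and
\begin{enumerate}
\item[(A3$^*$)] the conclusion of (A3) holds for sequences $u_n,v_n$ in
$\Delta$.
\end{enumerate}

We depart from \cite{JM} in two ways. First, in Step 3 below we replace $R_C$
by any mapping $Q:E\to C$ such that
\begin{equation}\label{Q}
\phi(y,Qx)\leq\phi(y,x)\qquad(x\in E,\ y\in C),
\end{equation}
for instance $Q=\Pi_C$. This is the property of $R_C$ on which \cite{JM}
relies. It holds in Hilbert spaces, but Example \ref{ex2} shows that in general
the change is necessary. Second, to bound the subgradients, we assume that
\begin{enumerate}
\item[(A6)] each bounded subset of $C$ has an $\varepsilon$-neighbourhood
contained in $\Delta$, for some $\varepsilon>0$.
\end{enumerate}
This is automatic if $\Delta=E$ or $\dim E<\infty$. We make no claim without
it.

\medskip
\noindent{\bf Algorithm 2}
\begin{description}
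\item[Step 0] Choose $\alpha,\gamma\in(0,1)$, $0<\nu<c^2/2$,
$\lambda_n\in[\lambda_{\min},1]\subset(0,1]$, and $\alpha_n$, $\beta_n$, $x_0$
as in Algorithm 1. Repeat Steps 1--4 for $n=0,1,2,\dots$
\item[Step 1] Define $y_n$ as in Algorithm 1, and put
$r_n=\phi(y_n,x_n)/(2\lambda_n)$.
\item[Step 2] Let $\rho_n$ be the first $\rho$ among $1,\gamma,\gamma^2,\dots$
for which $z=x_n+\rho(y_n-x_n)$ satisfies $f(z,x_n)-f(z,y_n)\geq\alpha r_n$,
and call this point $z_n$.
\item[Step 3] Take $g_n\in\partial_2f(z_n,x_n)$. Put $\sigma_n=0$ if
$y_n=x_n$, and $\sigma_n=\nu f(z_n,x_n)/\|g_n\|^2$ if not. Put
$w_n=QJ^{-1}(Jx_n-\sigma_ng_n)$.
\item[Step 4] Define $t_n$ and $x_{n+1}$ as in Algorithm 1, with $w_n$ in place
of $z_n$.
\end{description}

The next lemma follows the usual analysis of this linesearch
\cite{Tr,VSN,DK,JM}.

\begin{lm}\label{ls}
Let $p\in E(f)$. Steps 2 and 3 are well defined, and with
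$\delta_n=(\frac2\nu-\frac4{c^2})\sigma_n^2\|g_n\|^2$ the following hold.
\begin{enumerate}
\item[(i)] $\phi(p,w_n)\leq\phi(p,x_n)-\delta_n$.
\item[(ii)] If $\{x_n\}$ is bounded and $\delta_n\to0$, then $y_n-x_n\to0$.
\end{enumerate}
\end{lm}

\begin{proof}
If $y_n=x_n$, Step 2 accepts $\rho=1$. In general, minimality of $y_n$ gives
$f(x_n,y_n)\leq-r_n$, so a point $z$ rejected in Step 2 satisfies
\begin{equation}\label{rej}
(1-\alpha)r_n<f(z,y_n)-f(x_n,y_n)-f(z,x_n).
\end{equation}
The right side tends to $0$ as $z\to x_n$, so the search ends. Moreover,
\begin{equation}\label{acc}
\alpha\rho_nr_n\leq f(z_n,x_n)\leq\langle x_n-p,g_n\rangle .
\end{equation}
The first inequality follows from
$0\leq(1-\rho_n)f(z_n,x_n)+\rho_nf(z_n,y_n)$, and the second from
$f(z_n,p)\leq0$. Hence $g_n\neq0$ when $y_n\neq x_n$, and in all cases
$\sigma_n\geq0$ and $\nu f(z_n,x_n)=\sigma_n\|g_n\|^2$.

(i) Let $v=J^{-1}(Jx_n-\sigma_ng_n)$. By \eqref{Q}, \eqref{three}, \eqref{acc}
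and \eqref{two},
\begin{align*}
\phi(p,x_n)-\phi(p,w_n)&\geq2\sigma_n\langle v-p,g_n\rangle\\
&\geq2\sigma_nf(z_n,x_n)-2\sigma_n\|v-x_n\|\|g_n\|\geq\delta_n .
\end{align*}

(ii) By reflexivity and (A3$^*$), $f$ is bounded on bounded subsets of
$C\times C$. With $s_n=\max\{1,\|y_n-x_n\|\}$, convexity gives
\[
r_n/s_n\leq-f(x_n,y_n)/s_n\leq-f\bigl(x_n,x_n+(y_n-x_n)/s_n\bigr),
\]
which is bounded. Since $2r_n\geq(\|y_n\|-\|x_n\|)^2$, the sequence $\{y_n\}$
is bounded, and so is $\{z_n\}$.

Suppose that $\|g_n\|\to\infty$ along a subsequence, on which we may assume
that $x_n$ and $z_n$ converge weakly. Then $\xi_n=J^{-1}g_n/\|g_n\|^2\to0$, so
$x_n+\xi_n\in\Delta$ eventually by (A6), and (A3$^*$) gives the contradiction
\[
1=\langle\xi_n,g_n\rangle\leq f(z_n,x_n+\xi_n)-f(z_n,x_n)\to0 .
\]
Thus $\{g_n\}$ is bounded. Hence $f(z_n,x_n)\to0$, and $\rho_nr_n\to0$ by
\eqref{acc}.

Suppose finally that $r_n\geq\varepsilon>0$ along a subsequence, on which we
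may assume that $x_n$ and $y_n$ converge weakly. Then $\rho_n\to0$, so the
point $z=x_n+\gamma^{-1}\rho_n(y_n-x_n)$ is rejected for large $n$. For these
points the right side of \eqref{rej} tends to $0$ by (A3$^*$), a contradiction.
So $r_n\to0$, and Lemma \ref{small} applies.
\end{proof}

\begin{thm}\label{thm2}
Under the assumptions of this section, let $S:C\to C$ be relatively
nonexpansive and $\Omega\neq\emptyset$. If $\{x_n\}$, $\{y_n\}$, $\{z_n\}$,
$\{w_n\}$ and $\{t_n\}$ are generated by Algorithm 2, then all five converge
strongly to one point $u\in\Omega$ satisfying \eqref{limit}. Thus
$u=R_\Omega x_0$ whenever $R_\Omega$ is defined.
\end{thm}

\begin{proof}
Lemma \ref{ls}(i) gives \eqref{fejer}, and hence \eqref{key}, with $w_n$ in
place of $z_n$ and with the new $\delta_n$. The proof of Theorem \ref{thm1} now
applies with the same substitution, the first limit in \eqref{res} being
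supplied by Lemma \ref{ls}(ii). Lastly, $z_n\to u$ because $z_n$ lies on the
segment from $x_n$ to $y_n$.
\end{proof}

\section{Examples}

We close with the two examples announced in the Introduction. In both, $E$ is
$\mathbb{R}^2$ with the $\ell^{3/2}$ norm. This space is $2$-uniformly convex
and uniformly smooth, and
\[
J(s,t)=\|(s,t)\|^{1/2}\bigl(|s|^{1/2}\operatorname{sgn}s,\
|t|^{1/2}\operatorname{sgn}t\bigr).
\]
We use a theorem of Kohsaka and Takahashi \cite{KoT}: for a nonempty closed
subset $K$ of a smooth, strictly convex and reflexive Banach space, $R_K$
exists if and only if $JK$ is closed and convex.

\begin{exa}[The retractions need not exist]\label{ex1}
Let $K$ be the segment from $(1,0)$ to $(0,1)$. Both endpoints belong to $JK$.
The only point of $JK$ with equal coordinates is
$J(\frac12,\frac12)=2^{-2/3}(1,1)$. So $JK$ is not convex, and $R_K$ does not
exist. Let $f=0$. If $C=K$ and $S$ is the identity, then $C_0\cap D_0=K$, and
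the retraction in Step 4 of Algorithm 1 is undefined. If $C=E$, $S=\Pi_K$ and
$x_0\in K$, then $C_n\cap D_n=E$ for all $n$ and the algorithm is defined, but
$\Omega=K$ and $R_\Omega$ is not. Theorem \ref{thm1} still describes the limit,
by \eqref{limit}.
\end{exa}

\begin{exa}[Algorithm 2 can fail with $R_C$ in place of $Q$]\label{ex2}
Let $q=(1,16)\in E$ and $g=(2,-1)\in E^*$. Let $C$ be the segment from $0$ to
$q$. Then $JC$ is a segment, so $R_C$ exists. Take $\Delta=E$,
$f(x,y)=\langle y-x,g\rangle$ and $x_0=0$, and let $S$ be the identity. All the
conditions on $f$ and $S$ hold, and $\Omega=\{q\}$ because
$\langle q,g\rangle<0$.

The vectors $Jq$ and $J^{-1}g$ are multiples of $(1,4)$ and $(4,-1)$, so
$\langle J^{-1}g,Jy\rangle=0$ for all $y\in C$. Suppose that $x_n=0$. Since
$g_n=g$, Lemma \ref{retr} gives $w_n=R_C(-\sigma_nJ^{-1}g)=0$. Then $t_n=0$,
$C_n=D_n=C$ and $x_{n+1}=0$. Also $y_n\neq0$, by Lemma \ref{prox} with $y=q$,
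so the stopping test $y_n=t_n=x_n$ of \cite{JM} is never met. Thus every
retraction involved exists, and yet $x_n=0\notin\Omega$ for all $n$.
\end{exa}

\medskip
\noindent{\footnotesize\emph{Note on sources for Section 3.} Inequality
\eqref{fejer} is the usual extragradient estimate \cite{Tr,An,JM,ERR}, and its
derivation by adding two three-point inequalities is familiar from the
prox-method \cite{Ne}. The passage from \eqref{D} to $t_n-x_n\to0$ and the
treatment of weak cluster points follow the standard pattern of hybrid proofs
\cite{NT,MT,DK,JM}.\par}

\end{document}
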